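\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\capa}{cap}

\title{The cost of stability in rational approximation\\ by partial fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform approximation by sums of normalized simple fractions with complex poles when the $\ell^1$ norm of the coefficients, which controls cancellation, is restricted. The underlying set is any nondegenerate plane continuum with connected complement, for example an interval. We prove that approximating a rational function of degree $n\ge2$ and unit norm to accuracy $\eps$ with $N\ge n$ terms requires, in the worst case, coefficients of size $\eps^{-(n-1)/N}$, up to a fixed power of $N$ in either direction. For an individual target, we bound the least number of terms from above and below by the capacity of an optimal Cauchy contour, up to an additive $n$ and polynomial changes in the coefficient bound and accuracy. We also show that the best rational approximation rates $n^{-s}$ with $s>1$ and $\exp(-cn^\alpha)$ with $0<\alpha<1$ are always attained with bounded coefficients, possibly with a smaller $c$, even for families with shared poles. Geometric rates drop to $\exp(-cn/\log n)$ in the worst case.
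\end{abstract}

\noindent\textbf{Key words.} rational approximation, partial fractions, variation norm, condenser capacity, empirical interpolation method

\smallskip
\noindent\textbf{MSC codes.} 41A20, 41A25, 30E10, 65D15

\section{Introduction}
Many algorithms for fractional diffusion, preconditioning and matrix functions replace a target function on a compact set $E\subset\C$ by a partial fraction
\begin{equation}\label{pf}
p(x)=\sum_{j=1}^Nc_jg_{a_j}(x),\qquad g_a(x)=\frac{d(a)}{x-a},\qquad d(a)=\dist(a,E)>0.
\end{equation}
Each term costs one shifted linear solve, and these solves are independent. Every $g_a$ has maximum norm one on $E$. Hence relative errors of size $u$ in the terms change $p$ by at most $uV(p)$, where
\[
V(p)=\sum_{j=1}^N|c_j|.
\]
Weighted sums of this kind govern the effect of inexact solves \cite[section 4]{GS}, and small coefficients are what makes a redundant system usable in finite precision \cite{AH}. Best rational approximation counts poles and ignores $V(p)$, which can be arbitrarily large when poles cluster.

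Li and Li \cite{LL} observed that AAA approximants \cite{NST} lose several digits when they are converted to the form \eqref{pf}. They proposed the rational Empirical Interpolation Method (rEIM), which selects simple fractions with negative poles from a dictionary, and analyzed it for targets of finite variation norm. Their work raises a general question. \emph{How much of the power of rational approximation survives if one insists on partial fractions with moderate coefficients?}

In the literature, cancellation has been reduced by using incomplete partial fractions \cite{CGR}, and multiple poles have been approximated by simple ones in Hardy norms \cite{FHD}. On the disc, Peller's theory \cite{Pel} and the atomic decomposition of \cite{CR} expand a rational function of degree $n$ and unit norm in an infinite series with coefficient sum $O(n)$. The closest analogue of our problem with $N=n$ is Davies' approximate diagonalization problem \cite{Dav}, solved in \cite{BKMS}: every $n\times n$ matrix of unit norm is within $\eps$ of one with eigenvector condition number $O(n^{3/2}/\eps)$. Condenser capacities have long described convergence rates for functions analytic in a fixed domain \cite{Wal,Gon}, and \cite{HT} relates rational approximants to contour quadratures. We know of no earlier sharp relation between $N$, $\eps$ and $V(p)$ for general targets.

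In this paper, we establish such relations. Poles may lie anywhere in $\C\setminus E$. Unless stated otherwise we assume:
\begin{equation}\label{H}\tag{H}
\text{$E$ is compact, connected and not a point, and $\C\setminus E$ is connected.}
\end{equation}
No smoothness of $E$ is needed. Our first result (Theorem \ref{thm:worst}) concerns the smallest coefficient bound $M_{n,N}(\eps)$ under which every rational function of degree $n$ and norm at most one has an $N$-term approximation with error $\eps$:
\[
N^{-4}\eps^{-\frac{n-1}{N}}\lesssim M_{n,N}(\eps)\lesssim N^{5}\eps^{-\frac{n-1}{N}},\qquad 2\le n\le N,\quad 0<\eps\le1 .
\]
Thus, apart from powers of $N$, the fraction of the working digits that $N$ terms can retain is $N/(N+n-1)$ in the worst case. This is about one half without oversampling and two thirds with twofold oversampling. When $N$ is a multiple of $n$, a short algorithm attains the exponent $n/N$ on every compact set.

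Our second result (Theorem \ref{thm:cap}) treats a single target. If $r$ is any approximant of degree $n$ and accuracy $\eps$, then the number of terms needed under the constraint $V(p)\le M$ is
\[
\gamma(r,M)\log(M/\eps)\pm n,
\]
up to changing $M$ and $\eps$ by factors polynomial in $n$ and that number. Here $\gamma(r,M)$ is the least capacity of a Cauchy contour on which a weighted integral of $|r|$ is at most $M$.

Finally, we determine which convergence rates are compatible with bounded coefficients (Theorem \ref{thm:rate}). Root-exponential rates, familiar from lightning solvers \cite{GT}, always are, while geometric rates need not be. For every family with shared-pole rate $\exp(-cn^\alpha)$, $0<\alpha<1$, there is also a dictionary of simple fractions, depending on the family, on which the rEIM converges with the same exponent $\alpha$ (Theorem \ref{thm:eim}).

We write $\|\cdot\|$ for the maximum norm on $E$. The symbol $\lesssim$ hides an absolute constant, independent even of $E$. Section \ref{sec:main} contains the algorithm and the main estimates, and section \ref{sec:app} their applications. The remaining proofs are in section \ref{sec:analysis}.

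\section{Stable Partial Fractions via Level Sets}\label{sec:main}
Let $\cR_n$ consist of the functions $P/Q$ with $\deg P<\deg Q\le n$ and $Q\neq0$ on $E$. Vanishing at infinity is a harmless normalization, since a function of type $(n,n)$ without poles on $E$ is a uniform limit of elements of $\cR_{n+1}$. For $\cF\subset C(E)$, let $N(\cF;\eps,M)$ be the least $N$ for which there are $a_1,\ldots,a_N$ such that each $f\in\cF$ is within $\eps$ of some $p$ in \eqref{pf} with $V(p)\le M$. For one function we write $N(f;\eps,M)$. As in \cite{LL}, $B_1(\cD)$ is the closed absolutely convex hull of $\cD\subset C(E)$ and $d_n(\cD)$ is its Kolmogorov width. Scalars are complex, and $\cD(K)=\{g_a:a\in K\}$.

Put $\Omega=\widehat\C\setminus E$. Let $\cM_n$ be the class of meromorphic functions $F$ on $\Omega$ that have at most $n$ poles, counted with multiplicity, and satisfy $\limsup_{z\to E}|F(z)|\le1$. Our main tool is the following estimate, proved in section \ref{sub:koebe}.

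\begin{lemma}\label{lem:koebe}
Let $E$ be any nonempty compact set, $F\in\cM_n$ and $R\ge2$. Let $A\subset\C\setminus E$ have at most $n$ points, possibly none, and set
\[
d_A(z)=\dist(z,E\cup A),\qquad \Lambda(w)=\sum_{F(z)=w}\frac1{|F'(z)|\,d_A(z)} .
\]
The area mean of $\Lambda$ over $R<|w|<2R$ is at most $32n/R$. Moreover, for some $t\in(R,2R)$ the level set $\{|F|=t\}$ avoids $A$, $\infty$ and all critical points, and
\begin{equation}\label{length}
\frac1{2\pi}\int_{|F|=t}\frac{|dz|}{d_A(z)}\le64n .
\end{equation}
\end{lemma}

Let $H$ be meromorphic on $\Omega$. We say that $K$ \emph{encloses} $H$ if $K\subset\C\setminus E$ is a finite disjoint union of compact, smoothly bounded regions whose interior contains all poles of $H$. The sum $\cP H$ of the principal parts of $H$ is then given by the residue theorem:
\begin{equation}\label{cauchy}
\cP H(x)=\frac1{2\pi i}\int_{\partial K}g_z(x)\,\frac{H(z)\,dz}{d(z)},\qquad x\notin K .
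\end{equation}
Taking $K=\{|F|\ge t\}$ and $R=2$ in Lemma \ref{lem:koebe} gives
\begin{equation}\label{pp}
\|\cP F\|\le256n\qquad\text{if }F\in\cM_n,\ F(\infty)=0 .
\end{equation}
Estimates of this type are due to Gonchar and Grigoryan \cite{GG} and Danchenko \cite{Dan}.

Under \eqref{H}, let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(\infty)=0$, and put
\[
\beta_a(z)=\frac{\varphi(z)-\varphi(a)}{1-\overline{\varphi(a)}\varphi(z)},\qquad a,z\in\Omega .
\]
If $Q$ has degree $n$ and zeros $b_1,\ldots,b_n\notin E$, then $\Phi_Q=1/\prod_l\beta_{b_l}$ belongs to $\cM_n$. By the maximum principle,
\begin{equation}\label{bw}
|r|\le\|r\|\,|\varphi\Phi_Q|\le\|r\|\,|\Phi_Q|\quad\text{on }\Omega,\qquad r=P/Q\in\cR_n .
\end{equation}

The idea of the next algorithm is to move the poles of $r$ to a generic level set. For $k=1$ this is a version of the Frostman shift \cite{Gar}.

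\begin{algorithm}[Stable conversion to partial fractions]\label{alg}\leavevmode
\begin{enumerate}
\item[] \textbf{Input:} $r\in\cR_n$ with $\|r\|\le1$, an integer $k\ge1$, and $R\ge2$.
\item Draw $w$ uniformly from the annulus $R<|w|<2R$.
\item For $j=1,\ldots,k$, set $w_j=we^{2\pi ij/k}$ and find all solutions of $r(a)=w_j$.
\item[] \textbf{Output:} $\displaystyle p(x)=-\frac1k\sum_{j=1}^k\ \sum_{r(a)=w_j}\frac{w_j^2}{r'(a)(x-a)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:conv}
Let $k\ge1$ be an integer and $R\ge2$.

\textup{(a)} On any nonempty compact set $E$, the output of Algorithm \ref{alg} almost surely has at most $kn$ terms and satisfies $\|r-p\|\le2R^{-k}$. The expectation of $V(p)$ is at most $128nR$.

\textup{(b)} Assume \eqref{H} and fix $Q$ of degree $n$ without zeros on $E$. There is a set of at most $kn$ poles with which every $r=P/Q\in\cR_n$ of norm at most one has an approximation $p$ satisfying
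\begin{equation}\label{conv}
\|r-p\|\le512n(2/R)^k,\qquad V(p)\le128nR .
\end{equation}
\end{theorem}
\begin{proof}
Put $F=r$ in case (a) and $F=\Phi_Q$ in case (b), so that $F\in\cM_n$ and $|r|\le|F|$ on $\Omega$. Consider
\[
H=\frac{r}{1-(F/w)^k}.
\]
This function is bounded near the poles of $F$. For almost every $w$ it vanishes at infinity, and its poles are simple and lie among the solutions of $F(a)=w_j$. The residue at such a point is $-w_jr(a)/(kF'(a))$. Hence $p=\cP H$ has at most $kn$ terms and, with $A=\emptyset$,
\[
V(p)\le\frac{4R^2}{k}\sum_{j=1}^k\Lambda(w_j).
\]
By Lemma \ref{lem:koebe}, the right side has mean at most $128nR$.

In case (a), $H$ is rational, so $p=H$ is the output of the algorithm and $\|r-p\|\le R^{-k}/(1-R^{-k})\le2R^{-k}$. In case (b), fix $w$ for which the right side is at most $128nR$; this choice does not depend on $r$. Since $R^k(H-r)/2\in\cM_{(k+1)n}$ and $\cP r=r$, \eqref{pp} gives $\|r-p\|\le512(k+1)nR^{-k}$. Finally, $k+1\le2^k$.
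\end{proof}

\subsection{The Worst-Case Trade-Off}
Let $M_{n,N}(\eps)$ be the infimum of all $M\ge1$ such that $N(r;\eps,M)\le N$ for every $r\in\cR_n$ with $\|r\|\le1$.

\begin{theorem}\label{thm:worst}
Assume \eqref{H}. For $2\le n\le N$ and $0<\eps\le1$,
\[
N^{-4}\eps^{-\frac{n-1}{N}}\lesssim M_{n,N}(\eps)\lesssim N^{5}\eps^{-\frac{n-1}{N}} .
\]
In the upper bound, the same $N$ poles serve all functions with a given denominator.
\end{theorem}

The two inequalities are proved in sections \ref{sub:upper} and \ref{sub:lower}, respectively for the upper and the lower bound.

\subsection{The Cost for an Individual Function}
Assume \eqref{H}, and let $G(z,a)=-\log|\beta_a(z)|$ be the Green function of $\Omega$. For a measure $\nu$ write $U^\nu=\int G(\cdot,a)\,d\nu(a)$ and $I(\nu)=\int U^\nu d\nu$. The capacity of a compact set $K\subset\Omega$, or of the condenser $(E,K)$, is
\[
\capa K=1\big/\inf\{I(\nu):\nu\text{ is a probability measure on }K\},
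\]
with $\capa\emptyset=0$. For $r\in\cR_n$ define
\[
\gamma(r,M)=\inf\left\{\capa K:\ K\text{ encloses }r,\quad\frac1{2\pi}\int_{\partial K}|r(z)|\frac{|dz|}{d(z)}\le M\right\},
\]
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:cap}
Assume \eqref{H}. Let $f\in C(E)$, $n\ge1$, $\eps>0$, $M\ge2\eps$, and let $r\in\cR_n$ satisfy $\|f-r\|\le\eps$. There is an absolute constant $C_0\ge1$ such that the following hold for integers $N\ge1$.

\textup{(a)} If $N(f;\eps,M)\le N$, then
\[
N\ \ge\ \gamma\big(r,400(N+n)M\big)\log\frac M\eps\ -\ n .
\]

\textup{(b)} We have $N(f;2\eps,2NM)\le N$ whenever
\[
N\ \ge\ \gamma(r,M)\log\frac{C_0N^5M}{\eps}\ +\ n .
\]
\end{theorem}

Part (b) is proved in section \ref{sub:upper} and part (a) in section \ref{sub:lower}. If $n$ is the least degree that gives accuracy $\eps$, then also $N\ge n$ in (a). Apart from the displayed changes in $M$ and $\eps$, the theorem therefore determines the number of terms within a factor of three, and with ratio tending to one when $N/n\to\infty$. In that regime no stable partial fraction is essentially shorter than a discretized Cauchy integral.

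\begin{remark}
If $r$ has simple poles and $V(r)<M$, small circles show that $\gamma(r,M)=0$. In general $\gamma$ measures the set where $r$ is large. By \eqref{length}, $\gamma(r,128nt)\le\capa\{|r|\ge t\}$ for $t\ge2\|r\|>0$. Conversely, $|g_z|$ has uniformly bounded area integral over any fixed compact set $S\subset\C\setminus E$. By \eqref{cauchy}, every $K$ allowed in the definition of $\gamma(r,M)$ thus covers $S\cap\{|r|\ge t\}$ except for an area $O(M/t)$.
\end{remark}

\section{Applications}\label{sec:app}
\subsection{Inexact Evaluation}
When the terms of \eqref{pf} carry relative errors of size $u$, a natural measure of the total error for a target of norm at most one is $\|r-p\|+u(1+V(p))$. The summand $u$ allows for rounding the result.

\begin{corollary}
Assume \eqref{H}, $2\le n\le N$ and $0<u\le1$. With $p$ ranging over $N$-term partial fractions,
\[
N^{-4}u^{\frac N{N+n-1}}\lesssim\sup_{r\in\cR_n,\,\|r\|\le1}\ \inf_p\Big(\|r-p\|+u\big(1+V(p)\big)\Big)\lesssim N^5u^{\frac N{N+n-1}} .
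\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:worst} with $\eps=u^{N/(N+n-1)}$, for which $u\eps^{-(n-1)/N}=\eps$. For the lower bound, distinguish the cases $\|r-p\|>\eps$ and $\|r-p\|\le\eps$.
\end{proof}

\subsection{Convergence Rates with Bounded Coefficients}
The error of best rational approximation of a family with shared poles is
\[
e_n(\cF)=\inf_{Q}\ \sup_{f\in\cF}\ \inf_{\deg P<n}\|f-P/Q\|,
\]
where $Q$ has degree $n$ and no zeros on $E$. Multiple poles and arbitrarily large residues are allowed here.

\begin{theorem}\label{thm:rate}
Let $\psi$ be nondecreasing on the positive integers, with $\psi(n)\ge s\log(n+1)$ for some $s>1$, and put
\[
S(n)=\psi(n)\sum_{k=1}^n\frac1{\psi(k)} .
\]

\textup{(a)} Let $\cF\subset C(E)$ be bounded, with $e_n(\cF)\le Le^{-\psi(n)}$ for some $L>0$ and all $n\ge1$. Assume either \eqref{H}, or that $\cF$ is a single function on a nonempty compact set. Then there are $C$ and $M$ independent of $n$ such that
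\[
N(\cF;3Le^{-\psi(n)},M)\le CS(n).
\]

\textup{(b)} Under \eqref{H}, there is $f\in C(E)$ with $e_n(f)\le e^{-\psi(n)}$ for all $n$ such that
\[
N(f;\eps,M)+n\gtrsim\log\frac1{2\eps}\ \sum_{k=2}^n\frac1{\psi(k)+\log M}
\]
whenever $n\ge2$, $M\ge1$ and $e^{-\psi(n)}\le\eps\le1/2$.
\end{theorem}
\begin{proof}
Part (b) is proved in section \ref{sub:lower}. For (a), write $\psi_j=\psi(2^j)$ and $\theta=(1-1/s)/3$. Note that $\sum_je^{-\theta\psi_j}<\infty$. For $j\ge0$ choose approximants $r_j=r_j(f)$ with a common denominator of degree $2^j$ and error at most $2Le^{-\psi_j}$. Then $r_0$ is a bounded multiple of a fixed $g_{a_0}$. The differences $h_j=r_{j+1}-r_j$ have a common denominator $Q_j$ of degree $n_j=3\cdot2^j$, and
\begin{equation}\label{blocks}
\|h_j\|\le\delta_j:=4Le^{-\psi_j},\qquad n_j\delta_j\le12Le^{-3\theta\psi_j}.
\end{equation}
Given $n$, choose $J$ with $2^{J-1}<n\le2^J$ and set
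\[
R_j=2e^{\theta\psi_j},\qquad k_j=\left\lceil\frac{\psi(n)+C_1}{\theta\psi_j}\right\rceil ,
\]
where $C_1\ge0$ is a constant. For $j<J$, apply Theorem \ref{thm:conv} to $h_j/\delta_j$. Since \eqref{conv} can be achieved in both of its cases, we obtain $p_j$, with poles independent of $f$, such that
\[
\|h_j-p_j\|\lesssim Le^{-3\theta\psi_j}e^{-\psi(n)-C_1},\qquad V(p_j)\lesssim Le^{-2\theta\psi_j}.
\]
Thus $p=r_0+\sum_{j<J}p_j$ has $V(p)$ bounded independently of $n$ and $f$. If $C_1$ is large enough in terms of $\psi$ and $s$, then $\|f-p\|\le3Le^{-\psi(n)}$. By monotonicity of $\psi$, the number of terms is at most
\begin{equation}\label{count}
1+\sum_{j<J}k_jn_j\le1+C'\psi(n)\sum_{j<J}\frac{2^j}{\psi_j}\le CS(n).
\end{equation}
This proves (a).
\end{proof}

Consequently, for $E$ and $\psi$ as in (b), bounded coefficients cost only a constant factor in the degree for every target if and only if $S(n)=O(n)$. This holds for the rates $n^{-s}$ with $s>1$ and $\exp(-cn^\alpha)$ with $0<\alpha<1$; one may add a constant to $\psi$ to meet the hypothesis for small $n$. For geometric rates, $S(n)$ has order $n\log n$. The worst-case error with $N$ terms and bounded coefficients then has the form $\exp(-cN/\log N)$. By (b), even coefficients of size $e^{o(N)}$ cannot always restore geometric convergence.

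\subsection{The Reach of the rEIM}
A \emph{rational dictionary} is a compact set of functions $\lambda g_a$ with $0\le\lambda\le1$. On such a set $\cD$, the EIM \cite{BMNP,LL} starts from $\Pi_0=0$. At step $m$ it selects $v_m\in\cD$ maximizing $\|v-\Pi_{m-1}v\|$ and a point $x_m\in E$ where this residual has largest modulus. Then $\Pi_m$ interpolates at $x_1,\ldots,x_m$ in the span of $v_1,\ldots,v_m$. If all residuals vanish, the last operator is kept.

\begin{theorem}\label{thm:eim}
Assume \eqref{H}, let $\cF\subset C(E)$ be bounded, and let $0<\alpha<1$. The following statements, each for all $n\ge1$ and with its own positive constants $C,c,M$, are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $e_n(\cF)\le Ce^{-cn^\alpha}$.
\item[\textup{(ii)}] $N(\cF;Ce^{-cn^\alpha},M)\le n$.
\item[\textup{(iii)}] Some rational dictionary satisfies $\cF\subset MB_1(\cD)$ and $d_n(\cD)\le Ce^{-cn^\alpha}$.
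\item[\textup{(iv)}] On some rational dictionary, the EIM satisfies $\sup_{f\in\cF}\|f-\Pi_nf\|\le Ce^{-cn^\alpha}$.
\end{enumerate}
For $\alpha=1$, statement \textup{(i)} implies neither \textup{(ii)} nor \textup{(iii)}.
\end{theorem}
\begin{proof}
Each of (ii) and (iv) implies (i), and Theorem \ref{thm:rate}(a) gives (i)$\Rightarrow$(ii).

For (i)$\Rightarrow$(iii), keep the notation of the preceding proof. Let $\Gamma_j$ be the level set that Lemma \ref{lem:koebe} provides for $F_j=\varphi\Phi_{Q_j}$ and $R_j$. Since $R_j\to\infty$, the set
\[
\cD=\{0,g_{a_0}\}\cup\bigcup_{j\ge0}R_j^{-1}\cD(\Gamma_j)
\]
is compact. By \eqref{length}, \eqref{cauchy} and \eqref{bw}, we have $h_j\in128n_jR_j^2\delta_jB_1(\cD)$. These factors are summable by \eqref{blocks}, so $\cF\subset MB_1(\cD)$.

For $a\in\Gamma_j$, the function $\cP(g_aF_j^{k_j})$ equals $F_j(a)^{k_j}g_a$ plus an element of $X_j=\{P/Q_j^{k_j}:\deg P<k_jn_j\}$. Hence, for $j<J$, \eqref{pp} gives
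\[
\dist(g_a,X_j)\le256(k_jn_j+1)R_j^{-k_j}\lesssim ne^{-\psi(n)}\le e^{-\theta\psi(n)} .
\]
The elements of $\cD$ with $j\ge J$ have norm at most $e^{-\theta\psi(n)}$. By \eqref{count}, $g_{a_0}$ and the spaces $X_j$, $j<J$, span a space of dimension $O(n)$. This proves (iii).

For (iii)$\Rightarrow$(iv) we combine two known devices: a determinant estimate as in \cite{DPW,LWZ} and the growth factor as in \cite{CKM}. The numbers $\pi_m=\max_{v\in\cD}\|v-\Pi_{m-1}v\|$, which we may assume positive, are the moduli of the pivots in Gaussian elimination with complete pivoting on $(v_j(x_i))_{i,j\le n}$. All singular values of this matrix are at most $n$, and at least half are at most $nd_{\lfloor n/2\rfloor}(\cD)$. Taking the determinant gives
\[
\min_{m\le n}\pi_m\le n\,d_{\lfloor n/2\rfloor}(\cD)^{1/2}.
\]
Wilkinson's bound \cite{Wil}, which rests on Hadamard's inequality and holds for complex matrices, states that $\pi_n\le\exp(C\log^2n)\pi_m$ for $m\le n$. Now (iv) follows from $\|f-\Pi_{n-1}f\|\le M\pi_n$.

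Finally, take $f$ from Theorem \ref{thm:rate}(b) with $\psi(n)=2n$. For $\alpha=1$, either (ii), or (iii) together with Lemma \ref{lem:select} below, would give $N(f;e^{-2n},Cn)\le Cn$. But this quantity is at least a positive multiple of $n\log n$ for large $n$.
\end{proof}

\section{Stability Analysis}\label{sec:analysis}
\subsection{Level Sets of Meromorphic Functions}\label{sub:koebe}
We apply Koebe's theorem to inverse branches, a device used for polynomials by Smale \cite{Sma}. The linear dependence on $n$ comes from counting how many branches one critical point can obstruct.

\begin{proof}[Proof of Lemma \ref{lem:koebe}]
We may assume that $F$ has a pole. Then $F$ maps $\{|F|>1\}$ properly onto $\{1<|w|\le\infty\}$ with degree at most $n$. For a regular level $t>1$, a component of $\{|F|>t\}$ of degree $m$ has $b\le m$ boundary curves. By the Riemann--Hurwitz formula it contains $m+b-2\le2m-2$ critical points, counted with multiplicity. Letting $t\downarrow1$, we see that $\{|F|>1\}$ contains at most $2n-2$ of them.

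Let $Z$ consist of the points $c$ with $1<|F(c)|<\infty$ that are critical or belong to $A\cup\{\infty\}$. If $m_c$ is the local degree of $F$ at $c$, then
\[
\sum_{c\in Z}m_c\le2(2n-2)+n+1\le5n .
\]
Fix $w\notin F(Z)$ with $1<|w|<\infty$. For each $z$ with $F(z)=w$, let $\rho(z)\le|w|-1$ be the largest radius such that the inverse branch $\chi$ with $\chi(w)=z$ exists on the disc of that radius about $w$ and omits $A\cup\{\infty\}$. This branch is univalent and omits $E\cup A$. Koebe's one-quarter theorem gives
\[
|F'(z)|\,d_A(z)\ge\rho(z)/4 .
\]

Suppose that $\rho(z)<|w|-1$. Since $F$ is proper with finite fibres, $\chi$ extends continuously to the closed disc. Some boundary value is a point $c\in Z$, for otherwise the disc could be enlarged. Then $\rho(z)=|w-F(c)|$, and $\chi$ lifts the segment $[w,F(c))$ to a path from $z$ that meets no critical point and tends to $c$. Near $c$ the segment has only $m_c$ lifts, and by uniqueness of lifting each determines at most one such $z$. Therefore
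\[
\Lambda(w)\le4\left(\frac n{|w|-1}+\sum_{c\in Z}\frac{m_c}{|w-F(c)|}\right).
\]
The mean of $1/|w-\xi|$ over a set of area $\pi\varrho^2$ is at most $2/\varrho$. For the annulus, $\varrho=\sqrt3R$ and $|w|-1\ge R/2$. So the mean of $\Lambda$ is at most $4(2+10/\sqrt3)n/R\le32n/R$.

The mean over the circle $|w|=t$ obeys the same bound for a set of $t\in(R,2R)$ of positive measure. Choose such a $t$ different from all $|F(c)|$, $c\in Z$. The left side of \eqref{length} is $t$ times that mean.
\end{proof}

\subsection{Small Blaschke Products}
From now on we assume \eqref{H}. We use standard properties of Green potentials \cite{ST}. The energy is positive definite and the capacity is subadditive. If $\capa K>0$, the equilibrium measure $\omega$ of $K$ satisfies $U^\omega\le I(\omega)=1/\capa K$, with equality on $K$ if no component of $K$ is a point. The uniform probability measure on the circle $|\beta_a|=\tau$, taken in the coordinate $\beta_a$, has potential
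\begin{equation}\label{circle}
\min\{G(\cdot,a),\log(1/\tau)\}.
\end{equation}
For $F\in\cM_n$ and $t>1$ we have
\begin{equation}\label{green}
\log|F|\le\sum_{\text{poles }b}G(\cdot,b),\qquad\capa\{|F|\ge t\}\le\frac n{\log t}.
\end{equation}
The first inequality is the maximum principle, and the second follows by integrating it against $\omega$.

The next lemma is a nonasymptotic form of the classical Fekete construction. Its weight compensates for small components, so that the constant does not depend on the geometry.

\begin{lemma}\label{lem:fekete}
Let $A\subset\Omega$ be finite and $\beta_A=\min_{b\in A}|\beta_b|$. Let $K\subset\Omega$ be nonempty and compact, and suppose that each component of $K$ meets $A$ and is not a point. For every $m\ge0$ there is a product $B$ of $m$ factors $\beta_a$, $a\in K$, with
\[
\max_K|B|\beta_A\lesssim(m+1)^3\exp\left(-\frac{m+1}{\capa K}\right).
\]
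\end{lemma}
\begin{proof}
Choose $a_0,\ldots,a_m\in K$ maximizing $\prod_{i<j}|\beta_{a_i}(a_j)|\prod_i\beta_A(a_i)$. The maximum is positive. Put $B_i=\prod_{j\ne i}\beta_{a_j}$, so that $|B_i|\beta_A$ attains its maximum over $K$ at $a_i$. Set $\rho_i=\beta_A(a_i)$ and $\tau=1/(2m+2)$. Let $\nu_i$ be the uniform probability measure on $|\beta_{a_i}|=\tau^3\rho_i$, and $\nu=\sum_i\nu_i$. By \eqref{circle},
\begin{equation}\label{fek}
-\sum_i\log\max_K|B_i|\beta_A=\sum_{i\ne j}G(a_i,a_j)+\sum_i\log\frac1{\rho_i}\ge I(\nu)-3(m+1)\log\frac1\tau .
\end{equation}

We next estimate $U^\omega$ on the support of $\nu_i$, in the coordinate $\zeta=\beta_{a_i}(z)$. The component of $K$ through $\zeta=0$ meets $A$, where $|\zeta|\ge\rho_i$. It thus contains a continuum $\kappa\subset\{|\zeta|\le\tau\rho_i\}$ that passes through $0$ and has diameter at least $\tau\rho_i$. For $|\zeta|\le\tau$, the function $-U^\omega$ differs by at most $2\tau$ from
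\[
v(\zeta)=\int\log|\zeta-\xi|\,d\omega(\xi).
\]
Hence $v\le2\tau-1/\capa K$ on $\kappa$. By the maximum principle, $v\le2\tau-1/\capa K+G_\kappa$ everywhere. Here $G_\kappa$ is the Green function of the exterior of $\kappa$ with pole at infinity, extended by zero. We have the classical estimate
\[
G_\kappa(\zeta)\le2\big(\dist(\zeta,\kappa)/\diam\kappa\big)^{1/2},
\]
which follows by integrating L\"owner's inequality $|\chi'(w)|\ge\frac14(\diam\kappa)(1-|w|^{-2})$ for the exterior conformal map $\chi$ of $\kappa$; see \cite{Pom}. Therefore $U^\omega\ge1/\capa K-6\tau$ on the support of $\nu_i$.

Since $I(\nu-(m+1)\omega)\ge0$, we obtain
\[
I(\nu)\ge2(m+1)\int U^\omega d\nu-\frac{(m+1)^2}{\capa K}\ge\frac{(m+1)^2}{\capa K}-6(m+1).
\]
Insert this in \eqref{fek}, divide by $m+1$, and take the best $B_i$.
\end{proof}

\subsection{Upper Bounds}\label{sub:upper}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:worst}]
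Let $r=P/Q$ with $\|r\|\le1$. We may take $\deg Q=n$. Let $b_1,\ldots,b_n$ be the zeros of $Q$ and $A$ their set. First we note that
\begin{equation}\label{dist}
\frac{|\varphi(z)|}{\beta_A(z)}\le16\frac{d(z)}{d_A(z)},\qquad z\in\C\setminus(E\cup A).
\end{equation}
Indeed, $\chi(\zeta)=\beta_z^{-1}(|\varphi(z)|\zeta)$ is finite and univalent on the unit disc and omits $E$. Koebe's one-quarter and growth theorems give $|\chi(\zeta)-z|\le16d(z)|\zeta|$ for $|\zeta|\le1/2$. Thus, for $b\in A$, the ratio $|\beta_b(z)|/|\varphi(z)|$ either exceeds $1/2$ or is at least $|z-b|/(16d(z))$.

Set
\[
W=\frac{1024N}{\eps},\qquad R=W^{\frac{n-1}N},\qquad K=\Big\{z\in\Omega:\prod_{l=2}^n|\beta_{b_l}(z)|\le\frac1R\Big\}.
\]
Every component of $K$ contains some $b_l$ in its interior, and $\capa K\le(n-1)/\log R$ by \eqref{green}. Lemma \ref{lem:fekete} with $m=N-n$ gives $B$ such that
\[
|B|\beta_A\lesssim N^3R^{-\frac{N-n+1}{n-1}}=\frac{N^3R}{W}\quad\text{on }K .
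\]
Let $F=\Phi_Q/B\in\cM_N$. By Lemma \ref{lem:koebe}, there is a regular value $w\ne F(\infty)$ with $W<|w|<2W$ and $|w|\Lambda(w)\le64N$. Define
\[
H=\frac r{1-F/w},\qquad p=\cP H .
\]
Since $|r|\le|F|$, the poles of $H$ are simple and lie among the $N$ solutions of $F(a)=w$, which do not depend on $P$. The function $W(H-r)/2$ belongs to $\cM_{2N}$ and vanishes at infinity. So \eqref{pp} gives $\|r-p\|\le1024N/W=\eps$.

Let $F(a)=w$. If $a\notin K$, then $|\Phi_Q(a)|\beta_A(a)\le R$. If $a\in K$, then $|\Phi_Q(a)|\beta_A(a)=|w||B(a)|\beta_A(a)\lesssim N^3R$. In both cases \eqref{bw} and \eqref{dist} yield $|r(a)|/d(a)\lesssim N^3R/d_A(a)$. Hence
\[
V(p)=\sum_{F(a)=w}\frac{|w||r(a)|}{|F'(a)|\,d(a)}\lesssim N^3R\,|w|\Lambda(w)\lesssim N^5\eps^{-\frac{n-1}N}.\qedhere
\]
\end{proof}

To discretize a Cauchy integral we use the standard maximal volume argument.

\begin{lemma}\label{lem:select}
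Let $\cD\subset C(E)$ be nonempty, bounded and within distance $\eta$ of a space $X$ of dimension at most $N$, where $N\ge1$. There are at most $N$ elements $v_j\in\cD$ such that every $f\in B_1(\cD)$ satisfies $\|f-\sum_jc_jv_j\|\le3N\eta$ for some $|c_j|\le2$.
\end{lemma}
\begin{proof}
Let $y(v)\in X$ be a nearest point to $v\in\cD$. Choose a basis $\{y(v_j)\}$ of the span of $y(\cD)$ whose determinant is, in modulus, at least half the supremum over all such choices. By Cramer's rule, $y(v)=\sum_jc_jy(v_j)$ with $|c_j|\le2$. Thus $\|v-\sum_jc_jv_j\|\le(2N+1)\eta$. The functions with the asserted property form a closed absolutely convex set, which therefore contains $B_1(\cD)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}\textup{(b)}]
Assume $r\neq0$. By hypothesis, there is a set $K$ allowed in the definition of $\gamma(r,M)$ with
\[
\frac{N-n+1}{\capa K}\ge\log\frac{C_0N^5M}\eps .
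\]
Discard the components that contain no pole of $r$. By \eqref{cauchy}, $r\in MB_1(\cD(K))$. Apply Lemma \ref{lem:fekete} with $m=N-n$ and with $A$ the set of poles of $r$. The product $\widetilde B=B\prod_{b\in A}\beta_b$ has at most $N$ zeros, all in $K$, and
\[
|\widetilde B|\le|B|\beta_A\lesssim\frac{\eps}{C_0N^2M}\quad\text{on }K .
\]
Let $\widetilde Q$ be a polynomial with the same zeros and $X=\{P/\widetilde Q:\deg P<\deg\widetilde Q\}$. Take $a\in K$. If $\widetilde B(a)=0$, then $g_a\in X$. Otherwise $\cP(g_a/\widetilde B)-g_a/\widetilde B(a)\in X$, and \eqref{pp} gives
\[
\dist(g_a,X)\le256(N+1)|\widetilde B(a)|\lesssim\frac\eps{C_0NM}.
\]
Lemma \ref{lem:select} now provides $p$ with at most $N$ terms, $V(p)\le2NM$ and $\|r-p\|\lesssim\eps/C_0$. For $C_0$ large enough, $\|f-p\|\le2\eps$.
\end{proof}

\subsection{Lower Bounds}\label{sub:lower}
\begin{proof}[Proof of Theorem \ref{thm:cap}\textup{(a)}]
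Let $p=\sum_jc_jg_{a_j}$ have at most $N$ distinct poles, forming a set $A$, and satisfy $V(p)\le M$ and $\|f-p\|\le\eps$. Then $F=(r-p)/(2\eps)$ lies in $\cM_{N+n}$ and vanishes at infinity. Take $t$ from Lemma \ref{lem:koebe} with $R=M/\eps$, and let $K_0=\{|F|\ge t\}$. By \eqref{green},
\[
\capa K_0\le\frac{N+n}{\log(M/\eps)} .
\]
On $\partial K_0$ we have $|r-p|\le4M$. Since $d(a_j)\le d(z)+|z-a_j|$, we also have $|p(z)|/d(z)\le2M/d_A(z)$. Hence \eqref{length} gives
\[
\frac1{2\pi}\int_{\partial K_0}|r(z)|\frac{|dz|}{d(z)}\le384(N+n)M .
\]
A pole of $r$ outside the interior of $K_0$ is not a pole of $F$. It is therefore a simple pole $a_j$ with the same residue as in $p$, and it does not lie on $\partial K_0$. Add to $K_0$ a small closed disc about each such pole. As the radii tend to zero, the capacities of the discs tend to zero and their contributions to the integral tend to the corresponding $|c_j|$, whose sum is at most $M$. Thus $\gamma(r,400(N+n)M)\le\capa K_0$.
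\end{proof}

Both remaining lower bounds use multiple poles. For $a$ with $|\varphi(a)|^n\ge1/2$, set
\[
r_{a,n}=\frac{\cP(\beta_a^{-n})}{769n}\in\cR_n .
\]
Applying \eqref{pp} to $(\beta_a^{-n}-\beta_a(\infty)^{-n})/3$ gives $\|\cP(\beta_a^{-n})\|\le768n$. The holomorphic function $\beta_a^{-n}-\cP(\beta_a^{-n})$ is then bounded by $769n$ on $\Omega$, so
\begin{equation}\label{test}
\|r_{a,n}\|\le1,\qquad|r_{a,n}|\ge\frac{|\beta_a|^{-n}}{769n}-1\quad\text{on }\Omega .
\end{equation}
On the other hand, $|g_b|\le1/|\beta_b|$ by \eqref{bw}. In the coordinate $\zeta=\beta_a(z)$, every partial fraction \eqref{pf} therefore satisfies
\begin{equation}\label{growth}
|p(z)|\le2\sum_j\frac{|c_j|}{|\zeta-\zeta_j|},\qquad\zeta_j=\beta_a(a_j).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:worst}]
Let $r=r_{a,n}$ and $M\ge1$. Suppose that $p$ has at most $N$ terms, $V(p)\le M$ and $\|r-p\|\le\eps$. Define $\tau_0\in(0,1)$ by
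\[
\tau_0^{-(n-1)}=7690n^2NM .
\]
Some $\tau\in[(1-1/n)\tau_0,\tau_0]$ is at distance at least $\tau_0/(2nN)$ from every $|\zeta_j|$. On the circle $|\zeta|=\tau$, \eqref{test} and \eqref{growth} give
\[
|r-p|\ge\frac{\tau^{-n}}{769n}-\frac{5nNM}\tau\ge\frac{\tau^{-n}}{1538n}.
\]
Average the first inequality of \eqref{green}, applied to $(r-p)/\eps$, over this circle. By \eqref{circle},
\[
\frac{\tau^{-n}}{1538n}\le\eps\,\tau^{-(N+n)},
\]
that is, $\tau^N\le1538n\eps$. Hence $\tau_0^{n-1}/e\le\tau^{n-1}\le1538n\,\eps^{(n-1)/N}$, and so $M\gtrsim N^{-4}\eps^{-(n-1)/N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}\textup{(b)}]
Choose points $z_k$ with $|\varphi(z_k)|^2\ge1/2$ that approach $E$ so fast that the hyperbolic discs $W_k=\{G(\cdot,z_k)>2^{-k}\}$, $k\ge1$, are pairwise disjoint. Put
\[
f=\sum_{k\ge1}\sigma_kr_{z_k,2},\qquad\sigma_k=\frac{e^{-\psi(2k)}}{k(k+1)} .
\]
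The partial sum $r$ over $k\le n/2$ belongs to $\cR_n$, and $\|f-r\|\le e^{-\psi(n)}$. Let $p$ have $N$ terms, $V(p)\le M$ and $\|f-p\|\le\eps$. Then $(r-p)/(2\eps)\in\cM_{N+n}$.

Fix $k\le n/2$ and set $\rho_k=\sigma_k/(12\cdot1538M)$. Let $\lambda_k$ be normalized area measure on the disc $\{|\beta_{z_k}|<\rho_k\}\subset W_k$, in the coordinate $\beta_{z_k}$. By \eqref{growth}, $\int|p|\,d\lambda_k\le4M/\rho_k$. The restriction $\nu_k$ of $\lambda_k$ to $\{|p|\le8M/\rho_k\}$ thus has mass at least $1/2$. For $l\ne k$, \eqref{bw} gives $|r_{z_l,2}|\le e^{2G(\cdot,z_l)}\le3$ on $W_k$. Since $\sum_l\sigma_l\le1$, \eqref{test} shows that
\[
|r-p|\ge\frac{\sigma_k}{1538\rho_k^2}-3-\frac{8M}{\rho_k}\ge1\qquad\nu_k\text{-almost everywhere}.
\]

Let $\ell_k=\log(e/\rho_k)\ge1$. Integrating \eqref{circle} over the radius gives $U^{\nu_k}\le\min\{G(\cdot,z_k),\ell_k\}$. Each point lies in at most one $W_k$, so $\nu=\sum_{k\le n/2}\nu_k/\ell_k$ satisfies $U^\nu\le1+\sum_k2^{-k}\le2$. Integrating the first inequality of \eqref{green} against $\nu$, we obtain
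\[
\log\frac1{2\eps}\ \sum_{k\le n/2}\frac1{2\ell_k}\le2(N+n).
\]
Finally, $\ell_k\lesssim\psi(2k)+\log M$, because $\psi(2k)\ge\log(2k+1)$. The assertion follows from the monotonicity of $\psi$.
\end{proof}

\section{Concluding Remarks}
On sets satisfying \eqref{H}, we have determined the worst-case relation between the length, accuracy and coefficient size of a partial fraction up to powers of the length. We have also described the cost for an individual target by a capacity, and identified the convergence rates that survive a bound on the coefficients.

Several questions remain. The powers of $N$ in Theorem \ref{thm:worst} do not match, and the additive terms in Theorem \ref{thm:cap} leave the sharp constant open when $N$ is comparable to $n$. Our constructions use complex poles, so they do not in general lead to the positive definite shifted systems of \cite{LL}. The dictionary in Theorem \ref{thm:eim} is built from good approximants of the family. Finally, we have not analyzed rounding errors in the root-finding step of Algorithm \ref{alg}, nor tested the algorithm numerically.

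\end{document}
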